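# A Memory Threshold for Detection Between Half Spaces of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider deciding, in one pass over $n$ i.i.d. observations and with a free clock, which of two nonatomic nominal distributions is closer in total variation to the sampling distribution. We require the error exponent to be bounded away from zero over all distributions with a given margin. Above an explicit critical margin $n+1$ memory states are enough. Below it the number of states must grow faster than $n$. Conversely, any superlinear number of states gives the best possible exponent at every distribution where that exponent is finite. The lower bound comes from partitions with $m$ cells on which $ne^{cm}$ states are needed when $n\ge m$ and $m$ is large.

## 1 Half Spaces of Distributions and Tests with Limited Memory

Fix two different nonatomic distributions $\nu_0,\nu_1$ on $\mathbb R^d$. Write $V(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$ and $\Delta=V(\nu_0,\nu_1)/2$. The margin of a distribution $\mu$ is
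$$\gamma(\mu)=V(\mu,\nu_1)-V(\mu,\nu_0)\in[-2\Delta,2\Delta].$$
From i.i.d. observations $X_1,X_2,\dots$ with an arbitrary distribution $\mu$, we have to decide between the half spaces
$$H_0=\{\mu:\gamma(\mu)>0\},\qquad H_1=\{\mu:\gamma(\mu)<0\}.$$
If a test has error probability $P_{e,n}(\mu)$ at sample size $n$, put
$$\mathcal E(\mu)=\liminf_{n\to\infty}-\frac1n\ln P_{e,n}(\mu),\qquad \mathcal E_\epsilon=\inf_{|\gamma(\mu)|\ge\epsilon}\mathcal E(\mu).$$

For a finite partition $\mathcal P$, let $V_{\mathcal P}$ and $\gamma_{\mathcal P}$ be the distance and the margin computed from the cell probabilities. Let $\mu_n$ be the empirical measure. Györfi and Walk [11] accept $H_0$ if
$$\gamma_{\mathcal P_n}(\mu_n)>0.\tag{1}$$
Here $\mathcal P_n$ has $m_n=o(n)$ cells and is asymptotically fine: the largest diameter of the cells meeting any fixed ball tends to zero. They proved that this test is strongly consistent, i.e., it almost surely errs only finitely often. Their proof gives $\mathcal E_\epsilon\ge\epsilon^2/8$.

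To save computation, they also gave a recursive variant for $\mu$ with a density. For the half spheres $\{\mu: V(\mu,\nu_j)<\Delta\}$ they gave a test that only counts the observations in one set (cf. Devroye et al. [8]). Our aim is to find how far the test for half spaces can be simplified while keeping $\mathcal E_\epsilon>0$.

We use the time-varying model of Cover [6]. For $w_1\le w_2\le\cdots$, a *test with $w_n$ states* has the form
$$S_0=1,\qquad S_n=F_n(S_{n-1},X_n)\in\{1,\dots,w_n\},\qquad T_n=D_n(S_n)\in\{0,1\},$$
with arbitrary measurable maps $F_n,D_n$. It accepts $H_{T_n}$. In the lower bounds the maps may also depend on a random seed that is independent of the data. Neither the time index nor the seed is charged to the memory. Thus counting the observations in one set takes $n+1$ states.

In Sect. 2 we define a critical margin $\epsilon^*\in[\Delta,2\Delta]$. For $0<\epsilon<2\Delta$ our results are as follows.

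- If $\epsilon>\epsilon^*$, then $n+1$ states give $\mathcal E_\epsilon>0$ (Theorem 1).
- If $\epsilon\le\epsilon^*$, then $\mathcal E_\epsilon>0$ forces $w_n/n\to\infty$ (Theorem 3).
- If $w_n/n\to\infty$, however slowly, then one test has $\mathcal E_\epsilon\ge\epsilon^2/2$ for all $\epsilon$. It attains the best exponent of consistent tests with unlimited memory at every $\mu$ where that exponent is finite (Theorem 5).
- Fix $\epsilon\le\epsilon^*$ and $0<\rho<\epsilon^2/2$, and let $m$ and $n/m$ be large enough. On the hardest partition with at most $m$ cells, finding the sign of $\gamma_{\mathcal P}(\mu)$ with error probability $e^{-\rho n}$, given $|\gamma_{\mathcal P}(\mu)|\ge\epsilon$, takes $\log_2n+\Theta(m)$ bits (Theorems 3 and 4).

For background on inference with limited memory see Berg et al. [4]. Earlier bounds are compared with ours in Sect. 6.

Put $\nu=\nu_0+\nu_1$, $f_j=d\nu_j/d\nu$ and $A=\{f_0>f_1\}$. If $f$ is the density of the $\nu$-absolutely continuous part of $\mu$, then
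$$\gamma(\mu)=\int\big(\min\{f,f_0\}-\min\{f,f_1\}\big)\,d\nu.\tag{2}$$
The analogous sum over the cells gives $\gamma_{\mathcal P}(\mu)$.

We use Lyapunov's theorem in the following form (cf. [10]). For finitely many finite nonatomic signed measures $\xi_i$ and a measurable function $0\le u\le1$, there is a set $B$ with $\xi_i(B)=\int u\,d\xi_i$ for all $i$.

## 2 Composite Hypotheses Defined by a Large Margin

For $0\le\epsilon\le2\Delta$ and $j=0,1$, put
$$\psi_j(\epsilon)=\inf\{\nu_j(B):\ \nu_j(B)-\nu_{1-j}(B)\ge\epsilon\}.$$
By Lyapunov's theorem the sets may be replaced by functions with values in $[0,1]$. Hence $\psi_j$ is convex and nondecreasing, it is continuous on $(0,2\Delta)$, and
$$\epsilon\le\psi_j(\epsilon)\le\epsilon/(2\Delta).\tag{3}$$
The critical margin is
$$\epsilon^*=\sup\{\epsilon\in[0,2\Delta]:\ \psi_0(\epsilon)+\psi_1(\epsilon)\le1\}.$$
By (3), $\epsilon^*\ge\Delta$.

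For example, let $\nu_0=N(0,1)$ and $\nu_1=N(a,1)$ with $a>0$. Symmetry and the Neyman–Pearson lemma give $\epsilon^*=\Phi(a)-1/2$, where $\Phi$ is the standard normal distribution function. For $a=1$ we have $\epsilon^*\approx0.341$, while the largest possible margin is $2\Delta\approx0.383$.

Consider the counting test of [11] with a new threshold: accept $H_0$ if
$$\mu_n(A)\ge\psi_0(\epsilon^*).\tag{4}$$

**Theorem 1** *The test (4) has $n+1$ states. If $|\gamma(\mu)|\ge\epsilon>\epsilon^*$, then*
$$P_{e,n}(\mu)\le e^{-2n(\epsilon-\epsilon^*)^2}.$$

*Proof* Here $\epsilon^*<2\Delta$, so $\psi_0(\epsilon^*)+\psi_1(\epsilon^*)=1$. Convexity and (3) give
$$\psi_j(\epsilon)\ge\psi_j(\epsilon^*)\,\epsilon/\epsilon^*\ge\psi_j(\epsilon^*)+\epsilon-\epsilon^*.$$

Let $\gamma(\mu)\ge\epsilon$. Put $u=\min\{f/f_0,1\}$ on $A$ and $u=0$ elsewhere. On $A$ we have $\min\{f,f_0\}=uf_0$ and $\min\{f,f_1\}\ge uf_1$. Off $A$ the integrand in (2) is nonpositive. Therefore $\int u\,d(\nu_0-\nu_1)\ge\epsilon$, and so
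$$\mu(A)\ge\int u\,d\nu_0\ge\psi_0(\epsilon)\ge\psi_0(\epsilon^*)+(\epsilon-\epsilon^*).$$
In the same way, $\gamma(\mu)\le-\epsilon$ implies
$$\mu(A)\le1-\psi_1(\epsilon)\le\psi_0(\epsilon^*)-(\epsilon-\epsilon^*).$$
Hoeffding's inequality [12] completes the proof. □

## 3 Composite Hypotheses Defined by Local Perturbations

This section contains the main estimate, which does not involve $\nu_0,\nu_1$. Let $\pi$ be a distribution, and let $G_1,\dots,G_k$ be disjoint sets, called groups, with $\pi(G_i)=1/k$. Let $\sigma=(\sigma_1,\dots,\sigma_k)$ have independent components, each with finitely many values. In this section $\mathbb P$ and $\mathbb E$ refer to $\sigma$.

Consider distributions $P_\sigma,Q_\sigma$ with $\pi$-densities $p_\sigma,q_\sigma$ such that, for some $\ell\ge1$:

- (i) $p_\sigma$ and $q_\sigma$ take values in $[e^{-\ell},e^\ell]$;
- (ii) on $G_i$ they depend on $\sigma$ only through $\sigma_i$, and $P_\sigma(G_i)=Q_\sigma(G_i)=1/k$;
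- (iii) $\mathbb Ep_\sigma(x)=\mathbb Eq_\sigma(x)=1$ for $\pi$-almost all $x$.

**Theorem 2** *Assume (i)–(iii). Let $0<\rho\le1$, $\delta=(\rho/(72\ell))^4$ and $n\ge k\ge1/\delta$. If a test with $w=w_n$ states satisfies*
$$\mathbb E\{P_\sigma^n(T_n=1)+Q_\sigma^n(T_n=0)\}\le2e^{-\rho n},\tag{5}$$
*then*
$$w\ge\frac{\rho^2}{6400\,\ell^3k^2}\;n\,e^{\delta k}.$$

The proof follows the Bayes risk of the memory state, for all prior odds at once, through blocks of observations. The risk must fall exponentially on an interval of log odds whose length is of order $n$, and each state helps only on a short interval. A state with a likely successor learns little from the block for most $\sigma$. Only a small fraction of the states can be useful without having a likely successor, because the next layer has too little room.

*Proof* By fixing a seed for which (5) holds, we may assume that the test is not randomized. Put
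$$\eta=\rho/24,\qquad b=\lceil\eta k/\ell\rceil,\qquad\Lambda=b\ell,\qquad N=e^{\delta k}.$$
Then $b\le k$, $\sqrt\delta=\eta^2/(9\ell^2)$ and
$$4\le2N\le N^2\le e^{\eta b}\le e^\Lambda.\tag{6}$$

*Step 1: One block.* For $x=(x_1,\dots,x_b)$, call an index $i$ *new* if no earlier coordinate lies in the group of $x_i$. Let $\Gamma$ be the set of those $x$ with at most $\eta b/\ell$ indices that are not new. Under $\pi^b$ the mean number of such indices is at most $b(b-1)/(2k)\le\eta b/(2\ell)$. Hence $\pi^b(\Gamma)\ge1/2$.

We claim that, for every fixed $C\subseteq\Gamma$ with $\pi^b(C)\ge N^{-2}$,
$$\mathbb P\big\{\min\{P_\sigma^b(C),Q_\sigma^b(C)\}<e^{-2\eta b}\big\}\le1/N.\tag{7}$$
Put
$$Z=\int_C\ \prod_{i\text{ new}}p_\sigma(x_i)\ \pi^b(dx).$$
By (i) and the definition of $\Gamma$, we have $P_\sigma^b(C)\ge e^{-\eta b}Z$. Conditioning on the groups of the coordinates and using (ii) shows that the integral over the whole space is one, so $Z\le1$. The factors involve different components of $\sigma$, so (iii) gives $\mathbb EZ=\pi^b(C)$. Consequently
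$$\mathbb P\{Z\ge N^{-2}/2\}\ge N^{-2}/2.\tag{8}$$

Changing one component of $\sigma$ changes at most one factor for each $x$, and therefore changes $\ln Z$ by at most $2\ell$. By McDiarmid's inequality [15], each of the two events $\pm(\ln Z-\mathbb E\ln Z)\ge u$ has probability at most $e^{-u^2/(2k\ell^2)}$. For $u=3\ell k\sqrt\delta$ this bound is $N^{-9/2}<N^{-2}/2$. Comparing the upper tail with (8), we get
$$\mathbb E\ln Z+u>\ln(N^{-2}/2)\ge-3\delta k.$$
By the lower tail bound, with probability at least $1-N^{-9/2}$,
$$\ln Z\ge-3\delta k-2u\ge-9\ell k\sqrt\delta\ge-\eta b.$$
The same argument applies to $Q_\sigma$, and (7) follows.

*Step 2: The Bayes risk.* Cut the time axis into blocks of length $b$, keeping the state unchanged after time $n$. Fix one block. Let $\alpha(s)$ and $\beta(s)$ be the probabilities of state $s$ at its beginning, under $P_\sigma$ and $Q_\sigma$. Let $\alpha'(s')$ and $\beta'(s')$ be the probabilities of state $s'$ at its end. We discard the states of probability zero. By (i) they are the same under all $P_\sigma$ and $Q_\sigma$.

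Let $C(s,s')$ be the set of blocks of observations that lead from $s$ to $s'$. Write $P(s,s')$ and $Q(s,s')$ for its probabilities under $P_\sigma^b$ and $Q_\sigma^b$. Both lie within a factor $e^\Lambda$ of $\pi^b(C(s,s'))$. For real $y$ put
$$r_s(y)=\min\{e^y\alpha(s),e^{-y}\beta(s)\},\qquad R(y)=\sum_sr_s(y),$$
and define $R'(y)$ in the same way from $\alpha',\beta'$. A minimum of sums is at least the sum of the minima, so
$$R'(y)\ge\sum_s\sum_{s'}\min\{e^y\alpha(s)P(s,s'),\ e^{-y}\beta(s)Q(s,s')\}.\tag{9}$$
In particular,
$$R'(y)\ge\sum_sr_s(y)\sum_{s'}\min\{P(s,s'),Q(s,s')\}\ge e^{-\Lambda}R(y).\tag{10}$$

Let $W_s$ be the closed interval of length $2\Lambda$ centered at $\frac12\ln(\beta(s)/\alpha(s))$. If $y\notin W_s$, then the minimum in (9) is attained by the same term for all $s'$. The inner sum then equals $r_s(y)$, and so
$$R'(y)\ge\sum_{s:\,y\notin W_s}r_s(y).\tag{11}$$

Call $y$ *fast* if $R'(y)<e^{-3\eta b}R(y)$. Call a state $s$ *active* if there is a fast $y_s$ with $r_s(y_s)\ge R(y_s)/(2N)$. Both notions depend on $\sigma$. For an active state, (6) gives
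$$R'(y_s)<e^{-2\eta b}\,r_s(y_s).\tag{12}$$

If $y$ is fast, then by (11) the states with $y\in W_s$ carry at least half of $R(y)$. Either there are more than $N$ of these states, or one of them is active. The set of points covered by more than $N$ intervals $W_s$ has Lebesgue measure at most $2\Lambda w/N$. Therefore
$$\operatorname{Leb}\{y\text{ fast}\}\le2\Lambda\big(w/N+\#\{s\text{ active}\}\big).\tag{13}$$

*Step 3: Concentrated states.* Put $\kappa(s,s')=\pi^b(C(s,s')\cap\Gamma)$. Call $s$ *concentrated* if $\kappa(s,s')\ge N^{-2}$ for some $s'$, and *diffuse* otherwise. This classification does not depend on $\sigma$.

For a concentrated $s$, fix such an $s'$. If $s$ is active, then (10) and (12) imply $\min\{P(s,s'),Q(s,s')\}<e^{-2\eta b}$. By (7), applied to $C(s,s')\cap\Gamma$, this has probability at most $1/N$. Hence
$$\mathbb E\,\#\{s\text{ active and concentrated}\}\le w/N.\tag{14}$$

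*Step 4: Diffuse states.* Fix $\sigma$. We need two observations.

First, for any $v>0$, at most $4N$ active states have $\alpha(s)\in[v,2v]$. Indeed, let $s_0$ minimize $\beta(s)/\alpha(s)$ among them. Each of them satisfies, for all $y$,
$$r_s(y)=\alpha(s)\min\{e^y,e^{-y}\beta(s)/\alpha(s)\}\ge r_{s_0}(y)/2.$$
At $y=y_{s_0}$ each therefore contributes at least $R(y)/(4N)$ to $R(y)$. By symmetry, at most $4N$ active states have $\beta(s)\in[v,2v]$.

Second, if $s$ is active, then for every $s'$,
$$\alpha'(s')\le\alpha(s)\quad\text{or}\quad\beta'(s')\le\beta(s).\tag{15}$$
This holds because, by (12), the contribution of $s'$ to $R'(y_s)$ is less than $r_s(y_s)$.

Now fix $s'$ and consider the active diffuse states satisfying the first inequality of (15). For each integer $j\ge0$, at most $4N$ of them have
$$2^j\alpha'(s')\le\alpha(s)<2^{j+1}\alpha'(s').$$
Since $\alpha'(s')\ge\alpha(s)e^{-\Lambda}\kappa(s,s')$, these states satisfy $\kappa(s,s')\le e^\Lambda2^{-j}$. Being diffuse, they also satisfy $\kappa(s,s')<N^{-2}$. Summing over all $j$, their values $\kappa(s,s')$ add up to at most
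$$4N\sum_{j\ge0}\min\{N^{-2},e^\Lambda2^{-j}\}\le\frac4N\big(\log_2(N^2e^\Lambda)+3\big)\le\frac{24\Lambda}N,$$
where we used (6) and $\Lambda\ge1$.

The second inequality of (15) is handled in the same way. Now sum over the at most $w$ states $s'$. Since $\sum_{s'}\kappa(s,s')=\pi^b(\Gamma)\ge1/2$ for each $s$, we obtain
$$\#\{s\text{ active and diffuse}\}\le96\Lambda w/N.$$
Together with (13) and (14), this shows that in every block
$$\mathbb E\operatorname{Leb}\{y\text{ fast}\}\le200\Lambda^2w/N.\tag{16}$$

*Step 5: Summation over the blocks.* There are $J=\lceil n/b\rceil$ blocks, and $Jb\le2n$. Let $R_j$ denote the risk after $j$ blocks. Then $R_0(y)=e^{-|y|}$, while
$$R_J(y)\le e^yP_\sigma^n(T_n=1)+e^{-y}Q_\sigma^n(T_n=0).$$
For $|y|\le\rho n/8$, Jensen's inequality and (5) give
$$\mathbb E\ln\frac{R_0(y)}{R_J(y)}\ge\rho n-2|y|-\ln2\ge\frac{\rho n}2.$$
By (10), a block in which $y$ is fast contributes at most $\Lambda$ to this logarithm. The other blocks contribute at most $3\eta bJ\le\rho n/4$ in total. Hence
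$$\Lambda\sum_{j=1}^J\mathbb P\{y\text{ is fast in block }j\}\ge\frac{\rho n}4.$$
Integrating over $|y|\le\rho n/8$ and using (16), we get
$$\frac{\rho^2n^2}{16}\le\frac{200\,J\Lambda^3w}N\le\frac{400\,\ell^3k^2\,nw}N,$$
which is the assertion. □

## 4 Composite Hypotheses Defined by a Small Margin

Up to the critical margin, the half spaces contain families to which Theorem 2 can be applied.

**Theorem 3** *Let $0<\epsilon<2\Delta$ and $\epsilon\le\epsilon^*$.*

*(a) For every $\rho>0$ there are $c>0$ and $m_0$, depending on $\nu_0,\nu_1,\epsilon,\rho$, with the following property. For each $m\ge m_0$ there are a partition $\mathcal P$ with at most $m$ cells and finite sets $\mathcal F_0,\mathcal F_1$ of distributions such that*

- *$\gamma,\gamma_{\mathcal P}\ge\epsilon$ on $\mathcal F_0$, and $\gamma,\gamma_{\mathcal P}\le-\epsilon$ on $\mathcal F_1$;*
- *if $n\ge m$ and a test has $P_{e,n}\le e^{-\rho n}$ on $\mathcal F_0\cup\mathcal F_1$, then $w_n\ge ne^{cm}$.*

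*(b) Every test with $\mathcal E_\epsilon>0$ satisfies $w_n/n\to\infty$.*

*Proof* (a) We may assume $\rho\le1$. We have $\psi_0(\epsilon)+\psi_1(\epsilon)\le1$. By continuity and (3), there are $\epsilon'\in(\epsilon,2\Delta)$ and sets $B_0,B_1$ with
$$\nu_j(B_j)-\nu_{1-j}(B_j)\ge\epsilon',\qquad\nu_j(B_j)<1,\qquad\nu_0(B_0)+\nu_1(B_1)\le2-e^{-\rho/2}.$$
These inequalities survive if we replace $B_0$ by $B_0\cap A$ and $B_1$ by $B_1\setminus A$, and we do so. Since $\nu_j(B_j)>0$, we can choose $a_j\in[\nu_j(B_j),1)$ with
$$1\le a_0+a_1\le2-e^{-\rho/2}.$$
Put $\pi_j=\nu_j(\,\cdot\mid B_j)$, and fix an integer $M\ge3$ with $2/M\le\epsilon'-\epsilon$. None of these choices depends on $m$.

Let $k=\lfloor(m-1)/(2M)\rfloor$. Split $B_j$ into $kM$ cells $B_j(i,t)$, $i\le k$, $t\le M$, of equal $\pi_j$-measure. These $2kM$ cells and the complement of $B_0\cup B_1$ form $\mathcal P$. Let $\sigma$ be uniform on $\{1,\dots,M\}^k$, and put
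$$h_\sigma=\frac1M+(M-1)\,\mathbb I_{\{t=\sigma_i\}}\quad\text{on }B_0(i,t)\cup B_1(i,t).$$
The set $\mathcal F_j$ consists of the distributions
$$\mu_{j,\sigma}=a_j\pi_j+(1-a_j)\,h_\sigma\pi_{1-j}.$$

We evaluate (2), or its version for $\mathcal P$, at $\mu_{0,\sigma}$. On $B_0$ we have $\mu_{0,\sigma}\ge\nu_0\ge\nu_1$, so $B_0$ contributes $\nu_0(B_0)-\nu_1(B_0)\ge\epsilon'$. The cells $B_1(i,\sigma_i)$ have total $\nu_1$-measure at most $1/M$. The other cells of $B_1$ have total $\mu_{0,\sigma}$-measure at most $1/M$. Thus $B_1$ contributes at least $-2/M$, and the rest of the space contributes zero. Both margins are therefore at least $\epsilon$. The argument for $\mathcal F_1$ is symmetric.

Next put $z=2-a_0-a_1\ge e^{-\rho/2}$ and
$$\pi=\frac{(1-a_1)\pi_0+(1-a_0)\pi_1}z,\qquad G_i=\bigcup_{j,t}B_j(i,t).$$
Let $p_\sigma$ equal $1$ on $B_0$ and $h_\sigma$ on $B_1$. Let $q_\sigma$ equal $h_\sigma$ on $B_0$ and $1$ on $B_1$. Elsewhere set both to $1$. Conditions (i)–(iii) hold with $\ell=\ln M$.

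Since $a_0+a_1\ge1$, we have $\mu_{0,\sigma}\ge zP_\sigma$ and $\mu_{1,\sigma}\ge zQ_\sigma$. Hence $P_\sigma^n(T_n=1)$ and $Q_\sigma^n(T_n=0)$ are at most $z^{-n}e^{-\rho n}\le e^{-\rho n/2}$. Apply Theorem 2 with $\rho/2$ in place of $\rho$, and with the corresponding $\delta$. For large $m$ it gives
$$w_n\ge ne^{\delta k/2}\ge ne^{\delta m/(8M)}.$$

(b) Choose $0<\rho<\mathcal E_\epsilon$. For each $m\ge m_0$ the set $\mathcal F_0\cup\mathcal F_1$ is finite, so $P_{e,n}\le e^{-\rho n}$ holds on it for all large $n$. By (a), $\liminf_nw_n/n\ge e^{cm}$. Now let $m\to\infty$. □

The distributions in this proof have $\nu$-densities bounded by $M/\epsilon$. So the lower bound remains valid if $\mu$ is known to have a bounded density with respect to $\nu_0+\nu_1$.

## 5 Tests Defined by a Counter of Block Scores

Split the observations into consecutive blocks. For a block of length $b$, choose a partition $\mathcal P$ with $m$ cells and store the cell counts of that block only. At the end of the block, add the integer
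$$Y=\lfloor b\,\gamma_{\mathcal P}(\hat\mu)\rfloor$$
to a counter, where $\hat\mu$ is the empirical measure of the block, and erase the cell counts. The *block test* accepts $H_0$ when the counter is positive. At time $n$ it needs at most
$$(2n+1)\binom{b+m}m\tag{17}$$
states, where $b$ and $m$ belong to the current block. Using blocks to obtain exponential bounds is classical (cf. Le Cam [14]).

Let $I(\tau,\mu)=\int\ln(d\tau/d\mu)\,d\tau$ be the information divergence, which is infinite unless $\tau\ll\mu$. Let $I_{\mathcal P}$ be its version for cell probabilities. For fixed $\mu$ and $\lambda\ge0$ put
$$g(\lambda)=\inf_\tau\{I(\tau,\mu)+\lambda\gamma(\tau)\},\qquad g_{\mathcal P}(\lambda)=\inf_\tau\{I_{\mathcal P}(\tau,\mu)+\lambda\gamma_{\mathcal P}(\tau)\}.$$
The cell frequencies of a block equal those of $\tau$ with probability at most $e^{-bI_{\mathcal P}(\tau,\mu)}$ [7, Chap. 11]. Thus, with the expectation now taken over the sample,
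$$\mathbb Ee^{-\lambda Y}\le e^\lambda\,\mathbb Ee^{-\lambda b\gamma_{\mathcal P}(\hat\mu)}\le e^\lambda\binom{b+m}me^{-b\,g_{\mathcal P}(\lambda)}.\tag{18}$$
Pinsker's inequality $I\ge2V^2$ and the bound $|\gamma(\tau)-\gamma(\mu)|\le2V(\tau,\mu)$, together with their versions for $\mathcal P$, imply
$$g(\lambda)\ge\lambda\gamma(\mu)-\lambda^2/2,\qquad g_{\mathcal P}(\lambda)\ge\lambda\gamma_{\mathcal P}(\mu)-\lambda^2/2.\tag{19}$$
Analogous bounds hold for $\mathbb Ee^{\lambda Y}$, so in the proofs we treat positive margins only.

First we show that the form of the bound in Theorem 3(a) is right.

**Theorem 4** *Let $0<\epsilon\le1$ and $0<\rho<\epsilon^2/2$. There is $C=C(\epsilon,\rho)$ such that, for every partition $\mathcal P$ with $m$ cells, some block test with at most $ne^{Cm}$ states has the following property. If $n\ge Cm$ and $|\gamma_{\mathcal P}(\mu)|\ge\epsilon$, it misses the sign of $\gamma_{\mathcal P}(\mu)$ with probability at most $e^{-\rho n}$.*

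*Proof* Fix $\rho'\in(\rho,\epsilon^2/2)$ and use blocks of length $b=Lm$, where $L$ is an integer. Then $\binom{b+m}m\le(e(L+1))^m$. For $L$ large enough, depending only on $\epsilon$ and $\rho'$, (18) and (19) give $\mathbb Ee^{-\epsilon Y}\le e^{-\rho'b}$. By independence and Markov's inequality, the error probability is at most $e^{-\rho'(n-b)}$. This and (17) prove the claim for large $C$. □

Now we return to the half spaces. For $\mu\in H_j$ put
$$K(\mu)=\inf\{I(\tau,\mu):\tau\in H_{1-j}\}.$$
This is finite, for example, if $\nu_{1-j}\ll\mu$: condition $\nu_{1-j}$ on a large set where its $\mu$-density is bounded.

Any test whose error probability tends to zero at each point of $H_0\cup H_1$ satisfies
$$\mathcal E(\mu)\le K(\mu),\tag{20}$$
whatever its memory. This is the converse part of Stein's lemma. For $\tau\in H_{1-j}$ it follows from the data processing bound
$$nI(\tau,\mu)\ge(1-P_{e,n}(\tau))\ln(1/P_{e,n}(\mu))-\ln2.$$

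**Theorem 5** *Let $w_n$ be nondecreasing with $w_n/n\to\infty$. There is a strongly consistent block test with $w_n$ states such that, for every $\mu\in H_0\cup H_1$,*
$$\mathcal E(\mu)\ge\gamma(\mu)^2/2,$$
*and $\mathcal E(\mu)=K(\mu)$ whenever $K(\mu)<\infty$.*

*Proof* Take asymptotically fine partitions $\mathcal P_b$ with $m_b=o(b)$ cells, and use $\mathcal P_b$ in blocks of length $b$. The block that starts after time $t$ has the largest length $b\le\sqrt t$ with
$$\binom{b+m_b}{m_b}\le\inf_{n>t}\frac{w_n}{2n+1}.$$
Observations are ignored until such a length exists. By (17) the test fits into $w_n$ states. The block lengths tend to infinity, and the blocks completed by time $n$ have total length $n-o(n)$.

Fix $\mu\in H_0$ and $\lambda\ge0$. We show that
$$\liminf_{b\to\infty}g_{\mathcal P_b}(\lambda)\ge g(\lambda).\tag{21}$$
In the definition of $g_{\mathcal P_b}$ we may restrict attention to $\tau=r\mu$ with $r$ constant on the cells. For these, $I_{\mathcal P_b}(\tau,\mu)=I(\tau,\mu)$. Comparison with $\tau=\mu$ shows that we may also assume $I(\tau,\mu)\le2\lambda$. Then $\tau\{r>L\}\le(2\lambda+1)/\ln L$ for every $L>1$.

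Fix $j$, and put $\xi=\mu+\nu_j$ and $u=d\mu/d\xi$. Let $u_b$ be obtained by averaging $u$ over the cells of $\mathcal P_b$ with respect to $\xi$. Then $u_b\to u$ in $L_1(\xi)$, since averaging is a contraction and the convergence holds for continuous functions with compact support. We have
$$1-V(\tau,\nu_j)=\int\min\{ru,1-u\}\,d\xi,\qquad1-V_{\mathcal P_b}(\tau,\nu_j)=\int\min\{ru_b,1-u_b\}\,d\xi.$$
The parts of both integrals over $\{r>L\}$ lie between $0$ and $\tau\{r>L\}$. Hence
$$|V(\tau,\nu_j)-V_{\mathcal P_b}(\tau,\nu_j)|\le L\int|u-u_b|\,d\xi+\frac{2\lambda+1}{\ln L}.$$
Letting $b\to\infty$ and then $L\to\infty$ proves (21).

Since $\ln\binom{b+m_b}{m_b}=o(b)$, Markov's inequality, the independence of the blocks, (18) and (21) yield
$$\mathcal E(\mu)\ge\sup_{\lambda\ge0}g(\lambda).\tag{22}$$
By (19) this is at least $\gamma(\mu)^2/2$. The error probabilities are therefore summable, and the test is strongly consistent.

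It remains to identify the supremum in (22). Although $\gamma$ need not be convex, we claim that the nonincreasing function
$$\phi(x)=\inf\{I(\tau,\mu):\gamma(\tau)\le x\}$$
is convex. Let $\tau_i=r_i\mu$, $i=1,2$, have finite divergence from $\mu$, and let $0<\theta<1$. Choose a $\nu$-null set $S$ off which $\mu=f\nu$. Apply Lyapunov's theorem on $S^c$ to the six signed measures with $\nu$-densities
$$r_if,\qquad fr_i\ln r_i,\qquad\min\{r_if,f_0\}-\min\{r_if,f_1\}\qquad(i=1,2).$$
It gives a set $B\subseteq S^c$ that receives the fraction $\theta$ of each of them. Let $r$ equal $r_1$ on $B$, $r_2$ on $S^c\setminus B$, and $\theta r_1+(1-\theta)r_2$ on $S$. Then $\tau=r\mu$ is a distribution. By (2) and the convexity of $r\ln r$,
$$\gamma(\tau)=\theta\gamma(\tau_1)+(1-\theta)\gamma(\tau_2),\qquad I(\tau,\mu)\le\theta I(\tau_1,\mu)+(1-\theta)I(\tau_2,\mu).$$
This proves the claim.

If $K(\mu)<\infty$, then $\phi$ is finite in a neighborhood of zero. Hence it is continuous at zero, so $\phi(0)=\inf_{x<0}\phi(x)=K(\mu)$, and it has a subgradient $-\lambda\le0$ there. For every $\tau$,
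$$I(\tau,\mu)\ge\phi(\gamma(\tau))\ge K(\mu)-\lambda\gamma(\tau).$$
Thus $g(\lambda)\ge K(\mu)$, and (20) and (22) finish the proof. □

## 6 Discussion

### 6.1 Indistinguishability

For $0<\epsilon<2\Delta$, the hypotheses $\{\gamma\ge\epsilon\}$ and $\{\gamma\le-\epsilon\}$ admit uniformly consistent tests if and only if $\epsilon>\epsilon^*$. One direction is Theorem 1.

For the other, fix $n$ and use the construction of Theorem 3. On the event that no group is hit twice, the averages of $\mu_{0,\sigma}^n$ and of $\mu_{1,\sigma}^n$ over $\sigma$ both dominate $z^n\pi^n$. Letting $k\to\infty$ and then $\rho\to0$ shows that the two worst-case error probabilities of any test add up to at least one. Bousquet et al. [5] used a birthday argument of this kind to show that the approximation factor 3 is optimal in the worst case over nominal pairs.

Thus linear memory gives $\mathcal E_\epsilon>0$ exactly at the margins where uniform consistency is possible. Any superlinear memory gives it at all margins.

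### 6.2 Computation

Storing all counts of a fixed partition with $m$ cells takes about $(m-1)\log_2n$ bits. Wang [18] proved that, for $n\ge3m$, order $m\log(n/m)$ bits are needed even to approximate the counts deterministically on every input. Theorems 3 and 4 show that for detection with exponentially small error, the costs of $m$ and of $\log n$ add.

Wang's potential function sums over all possible counts, and only a few of its terms can be exceptional at each step. Our integral over the prior odds is a statistical counterpart of that idea. Step 1 is in the spirit of the blowing-up lemma of Ahlswede et al. [1]. The factor $e^{cm}$ comes from combining these with the count of active states in Steps 3 and 4.

The requirement of an exponential rate matters. Cover [6] showed that four states decide in the limit on which side of a threshold a Bernoulli parameter lies. Tay et al. [17] proved that two states give only subexponential errors for two equivalent simple hypotheses.

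### 6.3 Goodness of Fit

Let $P_\sigma=\pi$ be uniform on $m=2k$ points. Let $q_\sigma$ take the values $1\pm2\epsilon$ on each pair of points, in the order given by $\sigma_i$, where $0<\epsilon<1/2$. This is the family of Paninski [16]. By Theorem 2, for fixed $\epsilon,\rho$, large $m$ and every $n\ge m$, testing uniformity against distance $\epsilon$ with both errors at most $e^{-\rho n}$ needs $ne^{cm}$ states.

The memory–sample trade-off of Diakonikolas et al. [9] concerns constant error, and its bound on the memory weakens as $n$ grows. For constant error and unlimited samples, Berg et al. [3] showed that $O(m\log m/\epsilon)$ states are enough. So a fixed positive exponent makes the number of states exponential in $m$.

### 6.4 Choice of the Partitions

The second open problem of [11] asks whether the test (1) can be improved by adapting the partitions to $\nu_0$ and $\nu_1$. Applying (18) and (21) to a single block of length $n$ shows that (1) satisfies (22). For nonatomic nominal distributions it therefore has exponent $K(\mu)$ whenever $K(\mu)<\infty$. By (20), no consistent modification has a larger exponent at such a $\mu$. For related optimality properties of partition tests see Hoeffding [13] and Barron [2].

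### 6.5 Open Problems

1. The constants $c$ and $C$ in Theorems 3 and 4 are far apart. Determine the number of bits per cell as a function of the margin and the exponent.
2. With $O(n)$ states, Theorem 3 gives distributions of a fixed margin whose exponents are arbitrarily small. It does not give a single distribution with exponent zero. Can a test with $O(n)$ states have $\mathcal E(\mu)>0$ for every $\mu\in H_0\cup H_1$?
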